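# Path independence of Maximum a Posteriori estimators in Bayesian hierarchical models

Claude

*Autonomous unpublished manuscript*

### Which minimizers can be reached from the convex regime

**Abstract.** Sparsity promoting hierarchical models lead to non-convex maximum a posteriori (MAP) problems. Path-following selects a local minimizer by continuing a convex solution through the three-dimensional space of generalized gamma hyperparameters. Si, Liu and Strang asked whether the outcome depends on the path. We prove that it does not when the forward map has well conditioned rows and satisfies a restricted eigenvalue condition, and the final prior separates signal from noise. Every continuous path of local minimizers from the convex regime then ends at the global MAP estimate, although there may be exponentially many other local minimizers. The length of the path and the concavity of the penalty along it are unrestricted. With noisy data, we require only that the path not regularize below the noise level. For Gaussian measurements of an $s$-sparse signal in $\mathbb R^n$, with $s=n^\beta$, the result holds from $(2+o(1))s\log(n/s)$ measurements. For noisy data and $\beta<1/2$, the existence of such paths has a sharp threshold at $2s\log n$. Finally, if the scale hyperparameters may vary separately, every nondegenerate local minimizer can be reached.

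## 1. Background

Consider data
$$b=Ax^\dagger+w,$$
where $A\in\mathbb R^{m\times n}$ has columns $a_j$, $m\le n$, and $w$ is an arbitrary error. The signal $x^\dagger$ has support $S$ of size $s\ge1$, and $x_{\min}=\min_{j\in S}|x_j^\dagger|$. Unmarked norms are Euclidean.

In the hierarchical model of [4], each $x_j$ is a centered Gaussian whose variance $\theta_j$ has a generalized gamma law. The MAP estimate minimizes
$$\mathcal G(x,\theta)=\frac12\|b-Ax\|^2+\sum_{j=1}^n\left[\frac{x_j^2}{2\theta_j}-\eta\log\frac{\theta_j}{\vartheta_j}+\Big(\frac{\theta_j}{\vartheta_j}\Big)^r\right].\tag{1.1}$$
Except in Proposition 4.2, we take a common scale $\vartheta_j=\vartheta$, as in the experiments of [11]. Fixed ratios between the scales can be absorbed into the columns of $A$. The hyperparameters are then $\psi=(r,\eta,\vartheta)\in(0,\infty)^3$.

The variances can be eliminated [4]. Put $\theta_0=\vartheta(\eta/r)^{1/r}$. The optimal variance for an entry $x$ is $\theta=\theta_0\xi$, where $\xi\ge1$ solves
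$$x^2=2\eta\theta_0\,\xi(\xi^r-1).\tag{1.2}$$
Thus $\xi$ is smooth in $x$ and increases with $|x|$. We write $\xi_j,\theta_j$ for the values at $x_j$. Let $\rho(x)$ be the minimum of the bracket in (1.1), shifted so that $\rho(0)=0$. Differentiation gives
$$\rho'(x)=\frac x\theta,\qquad \theta\rho''(x)=\frac{d\log|\rho'|}{d\log|x|}=\frac{1-(1-r)\xi^r}{(1+r)\xi^r-1}.\tag{1.3}$$
We work with the reduced energy and its Hessian,
$$G(x)=\frac12\|b-Ax\|^2+\sum_j\rho(x_j),\qquad H=A^\top A+\operatorname{diag}\big(\rho''(x_j)\big).$$
The matrix $H$ is the Schur complement of the positive definite variance block in the Hessian of $\mathcal G$. The two energies therefore have the same critical points, with the same stability.

For $r\ge1$ we have $\rho''>0$, and the critical point is unique. For $r<1$, the penalty is a smoothed multiple of $|x|^p$, where $p=2r/(1+r)<1$.

## 2. Introduction

A non-convex MAP problem needs a rule for choosing among its local minimizers. Calvetti, Pragliola and Somersalo [3] start the non-convex solver at a convex solution. Si, Liu and Strang [11] make the transition continuous. They move $\psi$ along a curve and transport the minimizer by a differential equation involving the Hessian.

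Two issues remain open in [11]. First, different curves with the same endpoints might return different minimizers. Three curves gave nearly the same answer in their experiments, and they ask for a consistency guarantee. Second, as they point out, invertibility of the Hessian almost everywhere does not keep a path from meeting a bifurcation. We address both.

1. **Path independence.** Under a restricted eigenvalue condition, only the global MAP estimate can be reached from the convex regime (Theorem 3.4).
2. **Avoiding bifurcations.** For exact data, some path reaches it without a bifurcation (Theorem 4.1). For noisy Gaussian measurements, we find the sharp threshold for the existence of such a path (Theorem 5.2).
3. **Limits.** Path independence fails if the final prior has too high a threshold. With separately varying scales, it fails whenever there are two nondegenerate local minimizers (Section 4.2).

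For this hierarchical model, Sanz-Alonso and Waniorek [10] bound the reconstruction error in the convex case. Lindbloom, Glaubitz and Gelb [8] study convergence of the alternating solver in the non-convex case. The sequel [9] to [11] continues posterior samples. These works do not identify the minimizer that continuation selects.

The closest results concern folded concave penalties. Zhang [15], Zhang and Zhang [16], and Wang, Liu and Zhang [13] analyze paths in the penalty level. Feng and Zhang [5] bound the error of local solutions connected to the origin under a restricted eigenvalue condition. These guarantees for paths bound the concavity of the penalty in terms of restricted eigenvalues of $A^\top A$. Here the concavity is unbounded as $\eta\to0$, and minimizers can appear and disappear, as they do for the $\ell_p$ penalty [14]. Zheng et al. [17] study continuation in $p$ for message passing iterates, not for branches of minimizers.

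We borrow from [5, 15] the principle that a continuous path cannot jump over a forbidden range of errors or support sizes. Our new observation is that stability supplies a concavity bound exactly when the support changes. At all other times the support is frozen, and a residual saved from the last possible change serves as a dual certificate.

Section 3 proves that the support freezes and states the main theorems. Section 4 constructs paths. Section 5 treats Gaussian measurements. The longer proofs are in the appendices.

## 3. Theory

### 3.1. Paths and the effective penalty

A *stable path* is a continuous map $t\mapsto(\psi(t),x(t))$ on $[0,1]$ with $r(0)\ge1$, along which $\nabla G=0$ and $H\succeq0$. It is *regular* if $H\succ0$ throughout. Every continuous path of local minimizers from the convex regime is stable, including one that passes through a pitchfork.

A solution of the differential equation of [11], started in the convex regime, is regular as long as its Hessian is invertible. It cannot escape to infinity, since critical points satisfy
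$$\sum_jx_j\rho'(x_j)=\langle b-Ax,Ax\rangle\le\|b\|^2/4.$$

For $r\le1$, put
$$\epsilon=1-r,\qquad \xi_*=\epsilon^{-1/r},\qquad \Lambda=\sup\rho'.$$
At $r=1$ we read $\xi_*=\infty$ and $\xi_*^\epsilon=1$. By (1.3), the slope is largest at $\xi_*$. Hence (1.2) gives $\Lambda^2=2r\eta\,\xi_*^{-\epsilon}/\theta_0$ and
$$|\rho'(x)|=\Lambda u(\xi),\qquad |x|=\theta_0\Lambda\,\xi u(\xi),\qquad u(\xi)^2=\xi_*^\epsilon\,\frac{\xi^r-1}{r\xi}\le1.\tag{3.1}$$
In particular, $(r,\theta_0,\Lambda)$ are coordinates on $\{r\le1\}$.

**Lemma 3.1.** *Let $0<r\le1$.*

*(a) We have $u^2\ge1-1/\xi$ for $\xi\le\xi_*$, and $u^2\ge(\xi_*/\xi)^\epsilon$ for $\xi\ge\xi_*$. If $r<1$, then $\max(e,1/\epsilon)\le\xi_*\le e/\epsilon$.*

*(b) We have $-\epsilon\le\theta\rho''\le1$. Moreover, $\theta\rho''\ge1/12$ for $\xi\le2$, and $\theta\rho''\le-\epsilon/4$ for $\xi\ge8/\epsilon$.*

*(c) If $r<1$, then $x^{1-p}\rho'(x)$ increases on $(0,\infty)$ to a limit $p\lambda$, where $\lambda$ depends only on $(r,\vartheta)$. The ratios $\rho'(x)/(p\lambda x^{p-1})$ and $\rho(x)/(\lambda x^p)$ depend only on $(r,\xi)$ and tend to $1$ as $\xi\to\infty$.*

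*Proof.* (a) The first bound follows from $u^2=\xi^{-1}\int_1^\xi(\xi_*/y)^\epsilon\,dy$. The second holds because $\xi^\epsilon u^2$ increases. The bounds on $\xi_*$ follow from $r\le\log(1/\epsilon)\le r/\epsilon$.

(b) The last expression in (1.3) decreases in $\xi$ from $1$ to $p-1\ge-\epsilon$. At $\xi=2$, its numerator is at least $1-(2/e)^r\ge r/4$, and its denominator is at most $3r$. At $\xi=e\xi_*\le8/\epsilon$, it equals $-\epsilon/(1+r\coth(r/2))\le-\epsilon/4$.

(c) Monotonicity follows from $\theta\rho''>p-1$. The limit follows from $x^2\sim2r\vartheta^{-r}\theta^{1+r}$. The claim about the ratios follows by integration and the scaling in (3.1). ∎

### 3.2. Freezing of the support

We assume that, for some $L>0$ and $\kappa\ge1$,
$$\|a_j\|\le1\ \text{ for all }j,\qquad LI\preceq AA^\top\preceq\kappa LI.\tag{H1}$$
The column bound is a choice of units for $x$. Typically $L$ is of order $n/m$. Set
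$$\gamma=1+\theta_0L,\qquad T_+=\gamma\Lambda.$$
Informally, the small entries of $x$ damp the residual by the factor $\gamma$. Then $T_+$ is the signal size at which an entry is forced into the support.

A point $\psi$ with $r\le1$ is *frozen* if $\epsilon^2\gamma>40\theta_0$, and *mobile* otherwise. Mobile points lie in the layer
$$0\le1-r\le\sqrt{40/L}.\tag{3.2}$$
For $r<1$, an index $j$ is *active* if $\xi_j\ge8/\epsilon$.

**Lemma 3.2 (Freezing).** *Assume* (H1). *If $H\succeq0$ and $j$ is active, then $\theta_j\ge\epsilon\gamma/5$. On any time interval during which a stable path is frozen, the active set and its signs are constant.*

*Proof.* By Lemma 3.1(b), $\chi=-\rho''(x_j)\ge\epsilon/(4\theta_j)$, and $\rho''\le1/\theta_0$ everywhere. With $Q=A^\top A+\theta_0^{-1}I$, this gives
$$0\preceq H\preceq Q-(\theta_0^{-1}+\chi)e_je_j^\top.$$
Testing against $Q^{-1}e_j$ yields $(\theta_0^{-1}+\chi)(Q^{-1})_{jj}\le1$. By the Woodbury identity,
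$$(Q^{-1})_{jj}=\theta_0-\theta_0^2\,a_j^\top(I+\theta_0AA^\top)^{-1}a_j\ge\theta_0(1-\theta_0/\gamma).$$
Together these imply $\gamma\le1/\chi+\theta_0\le5\theta_j/\epsilon$.

At a frozen point, this excludes $\xi_j=8/\epsilon$. No index can therefore change status, and an active entry cannot pass through zero. ∎

For frozen $\psi$, let $T_-$ be the value of $|x|$ at which $\theta=\epsilon\gamma/5$. Every active entry of a stable critical point has modulus at least $T_-$, and
$$T_-=\tfrac15\epsilon\gamma\,\rho'(T_-)\le T_+.\tag{3.3}$$

### 3.3. Accuracy along every path

For an integer $k\ge0$, let $\sigma_k(g)=\min_{|F|\le k}\|g_{(S\cup F)^c}\|_1$. We assume that, for some $\tau\ge1$ and $\alpha\in(0,1/4]$,
$$\|g\|\le\max\Big\{\tau\|Ag\|,\ (1-2\alpha)\frac{\sigma_k(g)}{\sqrt s}\Big\}\quad\text{for all }g\in\mathbb R^n,\tag{H2}$$
$$k+1\ge C_0\,s\,e^{-\alpha\sqrt{L/40}}.\tag{H3}$$
The constant $C_0=C_0(\kappa,\tau,\alpha)$ is fixed in Appendix B. Once $L$ exceeds a constant times $\log^2(2s)$, we may take $k=0$. Then (H2) is a fixed-support form of the strong restricted eigenvalue condition used for the lasso [1].

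A restricted isometry property also suffices. Suppose that $\frac12\|d\|\le\|Ad\|\le\|d\|$ for all $3k$-sparse $d$, where $k\ge\max(144,C_0)s$. Sort the entries of $g$ off $S$ by size into blocks of $k$. The norms of the blocks after the second sum to at most $\sigma_k(g)/\sqrt k$. Hence $\|g\|\le2\|Ag\|+3\sigma_k(g)/\sqrt k$, which gives (H2) with $\tau=4$ and $\alpha=1/4$.

A path is *admissible* if $\sqrt s\,T_+\ge\|w\|$ at its mobile times. This condition involves only the hyperparameters. When $w=0$, every path is admissible.

**Theorem 3.3 (Accuracy).** *Assume* (H1)–(H3). *There is $C=C(\kappa,\tau,\alpha)$ such that, along every admissible stable path,*
$$\|x-x^\dagger\|\le\begin{cases}C\sqrt s\,T_+&\text{at mobile times},\\ C(1-r)^{-1}\big(\sqrt s\,T_++\|w\|\big)&\text{at frozen times}.\end{cases}$$

At mobile times, $\rho'$ stays close to its maximum up to $|x|$ of order $T_+e^{\alpha/\epsilon}$. The residual then behaves like a dual vector for the $\ell_1$ norm. By Lemma 3.2, it remains a valid dual vector throughout the next frozen interval. The resulting bound is strong enough to restart the argument when that interval ends, so errors do not accumulate. Appendix B gives the proof.

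### 3.4. Path independence

Define
$$\ell=\sup_{x\ge x_{\min}/2}\rho'(x),\qquad \Delta_\psi=\|w\|+\sqrt s\,\gamma\ell.$$
The two terms of $\Delta_\psi$ measure noise and shrinkage bias. Given $c>0$, we call $\psi$ *separating* if it is frozen and
$$\Delta_\psi\le c\,T_-,\qquad T_+\le c\,x_{\min}.\tag{3.4}$$
So both thresholds lie above the error and below the signal.

By Lemma 3.1(c) and (3.3), $\gamma\ell$ is of order $T_-(T_-/x_{\min})^{1-p}$ for fixed $r$ and $T_-\le x_{\min}/2$. In particular, if $w=0$ and $(r,\theta_0)$ is frozen, then $\psi$ is separating for all small $\Lambda$.

**Theorem 3.4 (Path independence).** *Assume* (H1)–(H3) *and fix $r\in(0,1)$. There are $c,C>0$, depending only on $\kappa,\tau,\alpha,r$, such that the following hold at every separating $\psi$ with this exponent.*

*(a) The energy $G$ has a unique global minimizer $\bar x_\psi$. It is nondegenerate, its active set is $S$, its signs on $S$ are those of $x^\dagger$, and $\|\bar x_\psi-x^\dagger\|\le C\Delta_\psi$.*

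*(b) Every admissible stable path with $\psi(1)=\psi$ satisfies $x(1)=\bar x_\psi$.*

The proof is in Appendix C. Only the endpoint must be separating. On the way, the estimate may lose true entries and acquire false ones any number of times.

## 4. Methods

### 4.1. Avoiding bifurcations

We next construct paths to which Theorem 3.4 applies. Let
$$z_0=A_S(A_S^\top A_S)^{-1}\operatorname{sign}(x_S^\dagger).$$

**Theorem 4.1 (Existence).** *In Theorem 3.4, the constant $c$ can be chosen so that an admissible regular path to $(\psi,\bar x_\psi)$ exists in each of the following cases:*

*(i) $w=0$;*

*(ii) $\sqrt s\,T_+\le c\,x_{\min}$ and, for some $\delta\in(0,1)$, both $\|A_{S^c}^\top z_0\|_\infty\le1-\delta$ and $\|w\|\le\delta T_+/2$.*

The condition on $z_0$ is the usual irrepresentable condition for the lasso [12].

The path has two legs. In the coordinates $(r,\theta_0,T_+)$, first lower the exponent from $1$ to its target while one of the other coordinates is held small. Then raise that coordinate to its target. The small coordinate is $T_+$ in case (i) and $\theta_0$ in case (ii). Appendix D gives the proof.

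### 4.2. Steering the endpoint

The next two constructions show that neither the common scale nor the upper bound on $T_+$ can be dropped.

**Proposition 4.2.** *Let $A$ and $b$ be arbitrary, and allow $\vartheta_1,\dots,\vartheta_n$ to vary separately. Every nondegenerate local minimizer, at any hyperparameters, is the endpoint of a regular path from any prescribed point of the convex regime.*

*Proof.* Any two points with $r\ge1$ are joined by a regular path, so it suffices to reach $r=1$ backwards from the given minimizer. Hold $x$, $\theta$ and $\eta$ fixed, raise $r$ to $1$, and set
$$\vartheta_j(r)=\theta_j\left(\frac{r}{\eta+x_j^2/(2\theta_j)}\right)^{1/r}.$$
Then $(x,\theta)$ remains critical for (1.1). The numbers $y_j=\xi_j^r=1+x_j^2/(2\eta\theta_j)$ do not change. By (1.3), the curvature of the $j$th penalty is
$$\frac1{\theta_j}\left(1-\frac{2(y_j-1)}{(1+r)y_j-1}\right).$$
This is nondecreasing in $r$, so $H$ stays positive definite. ∎

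**Proposition 4.3.** *Assume* (H1)–(H3) *and $w=0$, and let $(r,\eta,\vartheta)$ be separating with $c$ small enough. For all small $\eta'$, two regular paths with a common scale reach $(r,\eta',\vartheta)$ at different minimizers.*

One minimizer recovers $S$, and the other has no active entries. The proof is at the end of Appendix D.

## 5. Demonstration

In this section, $A$ has independent $\mathcal N(0,1/(2m))$ entries.

### 5.1. Exact data

**Corollary 5.1.** *There are absolute constants $C',c'>0$ with the following property. Let $w=0$ and $C's\log(en/s)\le m\le n/2$, and take $L=n/(32m)$. With probability at least $1-C'e^{-c'm}$, the following holds for every $x^\dagger$ with $s$ nonzero entries, every frozen $(r,\theta_0)$, and all sufficiently small $\Lambda$. Exactly one critical point is the endpoint of a stable path, and it is the global MAP estimate.*

*For each fixed $x^\dagger$, almost surely, $G$ has at least $\binom{n-s}{m}$ other nondegenerate local minimizers when $\Lambda$ is small.*

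*Proof.* The standard singular value and restricted isometry bounds [6, Ch. 9] give (H1) with $\kappa=64$, and the isometry property of Section 3.3. Apply Theorems 3.4 and 4.1.

For the second claim, take $J\subset S^c$ with $|J|=m$. Almost surely, $Ax=b$ has exactly one solution supported in $J$, and its support is all of $J$. Apply Lemma C.1 with this solution in place of $x^\dagger$. It gives nondegenerate local minimizers that converge to the solution as $\Lambda\to0$. ∎

### 5.2. A sharp threshold

**Theorem 5.2.** *Fix $r,\beta\in(0,1)$, $\mu>2(1-\beta)$ and $K>0$. Let $s=\lfloor n^\beta\rfloor$ and $m=\lfloor\mu s\log n\rfloor$, and let $x^\dagger,w$ be deterministic. There is $c=c(r,\beta,\mu)>0$ such that, with probability tending to one, the following hold at every separating $\psi$ with exponent $r$.*

*(a) The conclusions of Theorem 3.4 hold. If $w=0$, a regular path reaches $\psi$.*

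*(b) If $\mu>2$ and $\sqrt s\,T_+\le c\,x_{\min}$, an admissible regular path reaches $\psi$.*

*(c) If $\mu<2$, $\beta<1/2$ and $\|w\|\ge n^{-K}\|x^\dagger\|$, no admissible stable path reaches $\psi$.*

Here $L=n/(4m)$. The choice $\theta_0=1/L$ makes $T_+/T_-$ polynomially bounded. So targets as in (b) exist whenever $x_{\min}/\|w\|$ exceeds a fixed power of $n$, and (b) and (c) cover a common range of noise levels.

In case (c), the global MAP estimate is unique and has the correct support. Nevertheless, the path-following equation meets a singular Hessian along *every* admissible hyperparameter curve to $\psi$. The threshold $2s\log n$ is Wainwright's threshold for sign recovery by the lasso [12]. Thus, in this regime, an admissible continuation can improve on that threshold only by jumping. Appendix E gives the proof.

## 6. Discussion

Theorem 3.4 supplies the consistency guarantee requested in [11]. Under its hypotheses, a Hessian that stays invertible along the path certifies global optimality at the end. Proposition 4.2 shows that this depends on keeping the ratios of the scales fixed.

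By Lemma 3.2 and (3.2), in a strongly underdetermined problem the support can change continuously only near $r=1$. This is consistent with the peak in the condition number reported there in [11].

Several questions remain. Condition (H1) with moderate $\kappa$ excludes severely ill-conditioned blurring operators, so we do not claim to cover the experiments of [11]. We do not analyze the jumps that a corrector makes at a fold. We do not know whether admissibility is necessary, or whether Theorem 5.2(c) extends to $\beta\ge1/2$. Finally, the paths of Theorem 4.1 may use very small hyperparameters, and we do not bound the cost of tracking them.

## Appendix A. Two estimates

Throughout the appendices, $\nu=b-Ax$ and $q=A^\top\nu$. A point is critical exactly when $q_j=\rho'(x_j)$, that is, $x_j=\theta_jq_j$, for all $j$.

Condition (H2) implies
$$\|d\|\le\tau\|Ad\|\quad\text{for all }d\text{ supported in }S.\tag{A.1}$$
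Together with (H1), this gives $\kappa L\ge\tau^{-2}$, and so $\theta_0\le\kappa\tau^2\gamma$.

For any $x$ and any $\bar\xi\ge1$, define the *remainder at level* $\bar\xi$ by
$$g=x-Dq-x^\dagger,\qquad D=\theta_0\operatorname{diag}\big(\min(\xi_j,\bar\xi)\big).$$
At a critical point, $g_j=\theta_0(\xi_j-\bar\xi)_+\,q_j$ for $j\notin S$.

**Lemma A.1.** *Assume* (H1) *and* (A.1). *Then $\langle\nu,Ag\rangle\le\|w\|^2/(4\gamma)$. Suppose also that $q_jg_j\ge0$ off $S$, that $\Delta\ge\|w\|+\gamma\|q_S\|$, and that $\|g\|\le K\max\{\|Ag\|,\Delta\}$ with $K\ge1$. Then*
$$\|x-x^\dagger\|+\gamma\|\nu\|\le C\bar\xi\Delta,\qquad C=C(K,\kappa,\tau).$$

*Proof.* We have $\nu=M(w-Ag)$, where $M=(I+ADA^\top)^{-1}$ satisfies
$$(\kappa\bar\xi\gamma)^{-1}I\preceq M\preceq\gamma^{-1}I.$$
Write $\|y\|_M^2=y^\top My$. Completing the square gives $\langle\nu,Ag\rangle\le\|w\|_M^2/4$, which proves the first claim.

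Next, $\langle\nu,Ag\rangle=\langle q,g\rangle\ge-\|q_S\|\|g\|$. Therefore
$$\|w-Ag\|_M^2+\|Ag\|_M^2=\|w\|_M^2-2\langle\nu,Ag\rangle\le\frac{\Delta^2+2\Delta\|g\|}{\gamma}.$$
It follows that $\|g\|^2\le K^2\kappa\bar\xi(\Delta^2+2\Delta\|g\|)$, so $\|g\|\le3K^2\kappa\bar\xi\Delta$. Substituting back,
$$\|\nu\|^2+q^\top Dq=\|w-Ag\|_M^2\le C\bar\xi\Delta^2/\gamma.$$
The left side is at least $\gamma\|\nu\|^2$, and at least $\|Dq\|^2/(\bar\xi\theta_0)$. Since $\theta_0\le C\gamma$ and $x-x^\dagger=g+Dq$, the bound follows. ∎

We say that $z\in\mathbb R^m$ *certifies* $g$ if $v=A^\top z$ has three properties:

- $|v_j|\le1$ for $j\in S$;
- $v_jg_j\ge0$ for $j\notin S$;
- $v_jg_j\ge(1-\alpha)|g_j|$ for all but at most $k$ indices $j\notin S$.

**Lemma A.2.** *Assume* (H2). *If $z$ certifies $g$, then*
$$\|g\|\le\max\Big\{\tau\|Ag\|,\ \frac{\langle z,Ag\rangle}{\alpha\sqrt s}\Big\}.$$

*Proof.* If $\|g\|>\tau\|Ag\|$, then $\sigma_k(g)\ge\sqrt s\|g\|/(1-2\alpha)$. Hence
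$$\langle z,Ag\rangle\ge(1-\alpha)\sigma_k(g)-\sqrt s\|g\|\ge\alpha\sqrt s\|g\|.\qquad∎$$

## Appendix B. Proof of Theorem 3.3

Fix a time with $r\le1$, and discard the part of the path before its most recent visit to $r=1$. We may thus assume that $r(0)=1$ and $r(t)\le1$ throughout. Constants depend only on $\kappa,\tau,\alpha$.

Put $\Gamma(\epsilon)=(\alpha/80)e^{\alpha/\epsilon}$, with $\Gamma(0)=\infty$. We first claim that, at a mobile point,
$$\xi\ge\min(1/\alpha,\xi_*)\ \text{ and }\ |x|<\Gamma T_+\quad\Longrightarrow\quad u(\xi)\ge1-\alpha.\tag{B.1}$$
Lemma 3.1(a) gives the conclusion for $\xi$ up to $\xi_1=\xi_*e^{2\alpha/\epsilon}$, which settles the case $r=1$. For $r<1$, mobility and (3.1) show that the value of $|x|$ at $\xi_1$ is at least
$$\frac{\epsilon^2\gamma}{40}\,\Lambda\,\frac{e^{2\alpha/\epsilon}}{2\epsilon}\ge\Gamma T_+,$$
because $\epsilon e^{\alpha/\epsilon}\ge\alpha$. This proves (B.1).

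Let $E(t)=\|x(t)-x^\dagger\|/T_+(t)$. Call a mobile time *good* if $E<\sqrt{k+1}\,\Gamma$, and *bad* otherwise. Time $0$ is good.

**Step 1: good times.** At a good time, at most $k$ indices off $S$ have $|x_j|\ge\Gamma T_+$. By (B.1), $z=\nu/\Lambda$ certifies the remainder $g$ at level $1/\alpha$.

Admissibility lets us take $\Delta=2\sqrt s\,T_+$ in Lemma A.1. The first claim of that lemma gives
$$\frac{\langle z,Ag\rangle}{\alpha\sqrt s}\le\frac{\|w\|^2}{4\alpha\sqrt s\,T_+}\le\frac\Delta\alpha.$$
Lemma A.2 and the second claim of Lemma A.1 now yield
$$E\le C_1\sqrt s,\qquad\|z\|\le C_1\sqrt s.\tag{B.2}$$

**Step 2: frozen intervals.** Suppose that $t_0$ is good and that all times in $(t_0,t]$ are frozen. By continuity, $\epsilon^2\gamma=40\theta_0$ at $t_0$, so $\epsilon(t_0)>0$.

Let $g$ be the remainder at time $t$, at level $8/\epsilon(t)$. If $j\notin S$ and $g_j\ne0$, then $j$ is active and $g_j$ has the sign of $x_j(t)$. By Lemma 3.2 and continuity, $x_j(t_0)$ has the same sign, and $\xi_j\ge8/\epsilon\ge\xi_*$ at $t_0$. Applying (B.1) at $t_0$, we see that the earlier vector $z(t_0)$ certifies the present remainder $g$.

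By (B.2) and Lemma A.2, $\|g\|\le\max(\tau,C_1/\alpha)\|Ag\|$. Lemma A.1 then gives, at time $t$,
$$\|x-x^\dagger\|\le\frac{C_2}\epsilon\big(\|w\|+\gamma\|q_S\|\big)\le\frac{C_2}\epsilon\big(\|w\|+\sqrt s\,T_+\big).\tag{B.3}$$

**Step 3: no time is bad.** At a mobile point with $\epsilon>0$, (3.2) gives
$$(\epsilon\Gamma)^2\ge\Big(\frac{\alpha^2}{160}\Big)^2e^{\alpha/\epsilon}\ge\Big(\frac{\alpha^2}{160}\Big)^2e^{\alpha\sqrt{L/40}}.$$
The constants $C_1,C_2$ do not depend on $k$. We can therefore fix $C_0$ in (H3) so that, at every such point,
$$\sqrt{k+1}\,\Gamma>\max(C_1,2C_2)\sqrt s/\epsilon.\tag{B.4}$$

The set of bad times is closed. Suppose that it has a first element $t_1$. Then $t_1>0$ and $\epsilon(t_1)>0$.

If $t_1$ is a limit of earlier mobile times, (B.2) gives $E(t_1)\le C_1\sqrt s$. Otherwise there is a last mobile time $t_0<t_1$. It is good, and $(t_0,t_1)$ is frozen. Letting $t\uparrow t_1$ in (B.3) and using admissibility at $t_1$ gives $E(t_1)\le2C_2\sqrt s/\epsilon(t_1)$. In both cases, (B.4) shows that $t_1$ is good, a contradiction.

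Thus (B.2) holds at every mobile time, and (B.3) at every frozen time. ∎

## Appendix C. Proof of Theorem 3.4

### C.1. A locally convex box

For $r\le1$ and finite $R$ with $2\le R\le\xi_*$, let
$$B(R)=\{x:\ |x_j-x_j^\dagger|\le x_{\min}/2\ \text{ for }j\in S,\quad\xi_j\le R\ \text{ for }j\notin S\}.$$
Define a *truncated energy* by changing the derivatives of the penalties outside this box. Off $S$, use the derivative $x_j/(\theta_0\min(\xi_j,R))$. On $S$, evaluate $\rho'$ at the nearest point of the interval $|x_j-x_j^\dagger|\le x_{\min}/2$.

The truncated energy is $C^1$ and has the same gradient as $G$ on $B(R)$. It is coercive under (A.1). By Lemma 3.1(a), any of its minimizers satisfies $|q_j|\le\ell$ on $S$ and
$$x_j=\theta_0\min(\xi_j,R)\,q_j,\qquad|q_j|\ge\Big(1-\frac1{\min(\xi_j,R)}\Big)\Lambda\qquad(j\notin S).\tag{C.1}$$
In particular, its remainder at level $R$ is supported in $S$.

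For any $\varsigma>0$ and any $d$, (A.1) and the Cauchy–Schwarz inequality give
$$\|d_S\|^2\le\tau^2(1+\kappa L\varsigma)\big(\|Ad\|^2+\|d_{S^c}\|^2/\varsigma\big).$$
On $B(R)$, we have $\rho''(x_j)\ge-1/\theta_j\ge-2\ell/x_{\min}$ for $j\in S$. Hence $H\succ0$ on $B(R)$ provided that
$$\rho''\ge1/\varsigma\ \text{ for }\xi\le R,\qquad2\tau^2(1+\kappa L\varsigma)\,\ell<x_{\min}.\tag{C.2}$$

**Lemma C.1.** *Assume* (H1) *and* (A.1). *There are $c_1,C>0$, depending only on $\kappa,\tau$, with the following property. If $r<1$ and $\Delta_\psi\le c_1\min(T_+,x_{\min})$, then $B(2)$ contains exactly one critical point $\bar x_\psi$. It is interior, has $H\succ0$, depends continuously on $\psi$, and satisfies*
$$\|\bar x_\psi-x^\dagger\|+\gamma\|b-A\bar x_\psi\|\le C\Delta_\psi.$$

*Proof.* For small $c_1$, (C.2) holds with $\varsigma=24\theta_0$. So $G$ is strictly convex on the box.

Lemma A.1 gives the stated estimate for a minimizer of the truncated energy. For small $c_1$, it follows that $\|x-x^\dagger\|<x_{\min}/2$ and $|q_j|\le\|\nu\|<\Lambda/2$. By (C.1), this minimizer is interior to $B(2)$, so it is critical for $G$. Continuity follows from uniqueness and the implicit function theorem. ∎

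For the rest of this appendix, $\psi$ is separating, $\Delta=\Delta_\psi$, and constants may depend on $r$. They do not depend on $c$, which is chosen last. Lemma C.1 applies. Since $T_-\le x_{\min}/2$, the point $\bar x_\psi$ has active set $S$ and the correct signs.

### C.2. Identifying the endpoint

We claim that, for fixed $K$ and sufficiently small $c$,
$$\nabla G(x)=0,\quad H\succeq0,\quad\|x-x^\dagger\|\le K\Delta\quad\Longrightarrow\quad x=\bar x_\psi.\tag{C.3}$$
Indeed, $\|x-x^\dagger\|<T_-\le x_{\min}/2$. So $|q_j|\le\ell$ on $S$, and by Lemma 3.2 no index off $S$ is active. The remainder at level $8/\epsilon$ is then supported in $S$. Lemma A.1 gives $\gamma\|\nu\|\le C\Delta<T_+/3$, so $u(\xi_j)<1/3$ for all $j$.

By Lemma 3.1(a), $u^2\ge1/8$ on $[2,8/\epsilon]$. Hence $\xi_j<2$ off $S$, and $x\in B(2)$. This proves (C.3).

Now let $x$ be the endpoint of an admissible stable path, and put $h=x-x^\dagger$. On $S$ we have $|q_j|\le\ell+2\Lambda|h_j|/x_{\min}$. The first inequality in (B.3) gives
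$$\|h\|\le C(\Delta+2c\|h\|).$$
For small $c$, we get $\|h\|\le2C\Delta$. Then (C.3) gives $x=\bar x_\psi$.

### C.3. Global optimality

Off $S$, the point $\bar x_\psi$ satisfies $\rho(x_j)\le x_j^2/(2\theta_0)\le2\theta_0q_j^2$. Lemma C.1 and (H1) therefore give
$$G(\bar x_\psi)-\sum_{j\in S}\rho(x_j^\dagger)\le C\Delta^2/\gamma.$$

Let $x$ be any global minimizer; one exists because $G$ is coercive. By Lemma 3.1(c), there is $\bar\xi=\bar\xi(r,\alpha)$ such that $\rho(x_j)\ge(1-\alpha)\lambda|x_j|^p$ whenever $\xi_j\ge\bar\xi$. Let $y$ be the restriction of $x$ to $\{j\notin S:\xi_j<\bar\xi\}$, and now set
$$g=x-y-x^\dagger,\qquad N=\frac12\|\nu\|^2+\frac{\|y\|^2}{2\bar\xi\theta_0}.$$
Since $Ag=w-\nu-Ay$,
$$\|Ag\|^2+\|y\|^2\le C(\Delta^2+\gamma N).\tag{C.4}$$
Since $\rho(y_j)\ge y_j^2/(2\bar\xi\theta_0)$, comparison with $\bar x_\psi$ gives
$$N+(1-\alpha)\lambda\|g_{S^c}\|_p^p\le C\Delta^2/\gamma+W,\qquad W=\sum_{j\in S}\big(\rho(x_j^\dagger)-\rho(x_j)\big).\tag{C.5}$$
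There are two bounds on $W$:
$$\gamma W\le\Delta\|g\|+2c\|g\|^2,\qquad W\le\lambda s^{1-p/2}\|g\|^p.\tag{C.6}$$
The first holds because each term is at most $\ell|g_j|+2\Lambda g_j^2/x_{\min}$. The second holds because each term is at most $\lambda|g_j|^p$, by Lemma 3.1(c).

If $\|g\|\le\tau\|Ag\|$, then (C.4), (C.5) and the first bound give $\|g\|\le C\Delta$ for small $c$.

Otherwise, (H2) gives $\|g_{S^c}\|_1\ge\sqrt s\|g\|/(1-2\alpha)$. Hölder's inequality $\|d\|_1^{2-p}\le\|d\|_p^p\|d\|^{2-2p}$ yields
$$\|g_{S^c}\|_p^p\ge\frac{s^{1-p/2}\|g\|^p}{1-2\alpha}.$$
Now (C.5) and the second bound give $\alpha\gamma\lambda\|g\|^p\le C\Delta^2$. By (3.3),
$$\gamma\lambda\ge\gamma\rho'(T_-)T_-^{1-p}\ge T_-^{2-p}\ge\Delta^{2-p}.$$
So $\|g\|\le C\Delta$ in this case too.

In both cases, (C.4)–(C.6) also give $\|y\|\le C\Delta$. Hence $\|x-x^\dagger\|\le C\Delta$, and (C.3) shows that $x=\bar x_\psi$. ∎

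## Appendix D. Proofs of Theorem 4.1 and Proposition 4.3

*Proof of Theorem 4.1.* Write the target as $(\hat r,\hat\theta_0,\hat T_+)$, and put $\hat\gamma=1+\hat\theta_0L$. For $\zeta\in(0,1]$, consider
$$(r,\theta_0,T_+)=\begin{cases}(r,\hat\theta_0,\zeta\hat T_+)&\text{in case (i)},\\(r,\zeta\hat\theta_0,\hat T_+)&\text{in case (ii)}.\end{cases}$$
We lower $r$ from $1$ to $\hat r$ at a small value of $\zeta$, and then raise $\zeta$ to $1$. This curve is admissible.

By (3.1), the ratio $\ell/\Lambda$ depends only on $r$ and $\theta_0\Lambda/x_{\min}$. It is nondecreasing in $\theta_0\Lambda$ and tends to zero with it, uniformly for $r$ in compact subsets of $(0,1)$. In both cases, $\theta_0\Lambda=\theta_0T_+/(1+\theta_0L)$ increases with $\zeta$ and vanishes as $\zeta\to0$. Also,
$$\Delta_\psi/T_+=\|w\|/T_++\sqrt s\,\ell/\Lambda.$$
If $c\le c_1/2$, Lemma C.1 therefore applies on the whole second leg. For any fixed $\epsilon_1>0$ and all small $\zeta$, it also applies on the part $\epsilon\ge\epsilon_1$ of the first leg.

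It remains to treat $0\le\epsilon\le\epsilon_1$. We choose $R$ first, then $\epsilon_1\le\min\{1-\hat r,1/(2R)\}$, and finally $\zeta$. By (1.3), $\rho''\ge1/(4R^2\theta_0)$ for $\xi\le R$. So (C.2) holds with $\varsigma=4R^2\theta_0$ when $\zeta$ is small. In case (i), this is because $\ell\to0$. In case (ii), it is because $\varsigma\to0$ and $\ell\le c\,x_{\min}$.

It now suffices to show that a minimizer $x$ of the truncated energy is interior to $B(R)$. It is then the only critical point in the box, is nondegenerate, and depends continuously on $\epsilon$. At $\epsilon=0$ it is the convex solution. At $\epsilon_1$ it is the point of Lemma C.1, since $B(2)\subset B(R)$.

*Case (i).* Take $R=1/\alpha+C_1\sqrt s\,\hat\gamma/\hat\theta_0$. By (C.1), $\nu/\Lambda$ certifies the remainder at level $1/\alpha$. The calculation leading to (B.2) gives
$$\|x-x^\dagger\|\le C_1\sqrt s\,T_+<(R-1)\theta_0\Lambda.$$
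By (C.1), an index off $S$ with $\xi_j\ge R$ would have $|x_j|\ge(R-1)\theta_0\Lambda$, so there is none. For small $\zeta$, also $\|x-x^\dagger\|<x_{\min}/2$.

*Case (ii).* Take $R=4/\delta$. Here $o(1)$ refers to $\zeta\to0$, uniformly in $\epsilon\le\epsilon_1$, and implied constants may depend on the data. Lemma A.1 shows that $\nu$ is bounded. Hence $x_{S^c}=o(1)$ by (C.1). Also $\Lambda=\hat T_++o(1)$.

For $j\in S$, the number $q_j$ has the sign of $x_j^\dagger$, and $|q_j|$ is a value of $\rho'$ on $[x_{\min}/2,2\|x^\dagger\|_\infty]$. On that interval $\xi\to\infty$. By (1.3), the logarithmic derivative of $\rho'$ there lies between $-\epsilon$ and $o(1)$. Thus, for some $\omega\in[0,1]$,
$$q_S/\Lambda=\omega\operatorname{sign}(x_S^\dagger)+O(\epsilon_1)+o(1).$$
Let $w^\perp$ be the component of $w$ orthogonal to the range of $A_S$. Since $A_S^\top\nu=q_S$,
$$\nu=A_S(A_S^\top A_S)^{-1}q_S+w^\perp+o(1).$$
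For $j\notin S$, it follows that $|q_j|/\Lambda\le1-\delta/2+O(\epsilon_1)+o(1)$. This is below $1-1/R$ for small $\epsilon_1$ and $\zeta$, so $\xi_j<R$ by (C.1). Finally,
$$\|(x-x^\dagger)_S\|\le\tau\|w\|+\tau^2\sqrt s\,\hat T_++o(1)<x_{\min}/2.\qquad∎$$

*Proof of Proposition 4.3.* Reach $\bar x_\psi$ by Theorem 4.1, and then lower $\eta$ with $(r,\vartheta)$ fixed. The number $\gamma$ decreases, $\Lambda$ increases to infinity, and $\theta_0\Lambda\to0$. By Lemma 3.1(c), $\ell$ grows by at most a factor depending on $r$. So Lemma C.1 continues the minimizer to every $\eta'\le\eta$, with $|x_j|\ge x_{\min}/2$ on $S$.

For small $\eta'$, we have $T_+>2\|b\|$. Hold $(\theta_0,T_+)$ at these values and let the exponent range up to $1$. Truncate at $R=2$, treating every index as lying off the support. A minimizer has $\nu=(I+ADA^\top)^{-1}b$, so $\|\nu\|\le\|b\|/\gamma<\Lambda/2$. By (C.1), it is interior to the box $\{x:\xi_j\le2\text{ for all }j\}$, on which $H\succ0$.

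This gives a second regular path. Its endpoint has $\|x\|_\infty\le2\theta_0\Lambda<x_{\min}/2$ for small $\eta'$. ∎

## Appendix E. Proof of Theorem 5.2

All events below have probability tending to one. The notation $\tilde O$ hides powers of $\log n$. Write $\phi_j=\sqrt{2m}\,a_j$.

### E.1. Parts (a) and (b)

For $N\ge M$, the singular values of an $N\times M$ standard Gaussian matrix lie within $\sqrt M+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ [6, Ch. 9]. With union bounds, this gives (H1) with $L=n/(4m)$ and $\kappa=4$. It also gives
$$\|A_S^\top A_S-\tfrac12I\|=o(1),\qquad\|A_J\|\le1+C\sqrt{|J|\log n/m}\quad\text{for all }J.\tag{E.1}$$
Since $L$ grows like a power of $n$, (H3) holds with $k=0$.

Choose $\alpha$ with $(1-2\alpha)^2\mu>2(1-\beta)$. Let $\mathcal K$ be the set of unit vectors with $(1-2\alpha)\|g_{S^c}\|_1\le\sqrt s$. Gordon's theorem [7] states that, with probability at least $1-e^{-t^2/2}$,
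$$\min_{g\in\mathcal K}\sqrt{2m}\,\|Ag\|\ge\sqrt{m-1}-\mathbb E\sup_{g\in\mathcal K}\langle Z,g\rangle-t,\qquad Z\sim\mathcal N(0,I_n).$$
Put $h=\sqrt{2\log(n/s)}$. For $g\in\mathcal K$,
$$\langle Z,g\rangle\le\|Z_S\|+\big\|(|Z_{S^c}|-h)_+\big\|+\frac{h\sqrt s}{1-2\alpha}.$$
Since $\mathbb E(|Z_1|-h)_+^2\le e^{-h^2/2}$, the first two terms have total mean at most $2\sqrt s$. By the choice of $\alpha$, $\|Ag\|$ is bounded below on $\mathcal K$ by a positive constant. This is (H2), and (a) follows from Theorems 3.4 and 4.1.

By (E.1), $\|z_0\|^2=(2+o(1))s$. Given $A_S$, the numbers $\langle a_j,z_0\rangle$, $j\notin S$, are independent centered Gaussians of variance $(1+o(1))/(\mu\log n)$. Their largest modulus tends to $\sqrt{2/\mu}$ in probability. For $\mu>2$, Theorem 4.1(ii) gives (b).

### E.2. Part (c)

Given $A_S$, the numbers $\langle a_j,z_0\rangle$ are independent of the numbers $\langle a_j,w^\perp\rangle$, because $z_0\perp w^\perp$. Since $\mu<2$, there are a constant $\delta>0$ and indices $i,i'\notin S$ with
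$$\langle a_i,z_0\rangle>1+\delta,\qquad\langle a_{i'},z_0\rangle>1+\delta,\qquad\langle a_i,w^\perp\rangle\ge0\ge\langle a_{i'},w^\perp\rangle.\tag{E.2}$$

We also need a uniform estimate. For $U\subset\mathbb R^m$, let $N(U)$ count the $j\notin S$ with $\phi_j\in U$. Intersections of two half-spaces have Vapnik–Chervonenkis dimension $O(m)$. The relative deviation inequalities [2, Thm. 5.1] therefore give, simultaneously for all such sets,
$$|N(U)-\mathbb EN(U)|\le C\Big(\sqrt{\mathbb EN(U)\,m\log n}+m\log n\Big).\tag{E.3}$$
For a half-space $U$ and a unit vector $d$, apply (E.3) to $U\cap\{\pm\langle\cdot,d\rangle>t\}$, and integrate over $0\le t\le\sqrt{2m}$. No $\phi_j$ lies beyond this range, and the Gaussian tail beyond it is negligible. The integral is $\tilde O(\sqrt{mn}+m^{3/2})$, and $m^2\le n$. Hence, uniformly over half-spaces,
$$\Big\|\sum_{j\notin S}\big(a_j\mathbf 1_{\{\phi_j\in U\}}-\mathbb E\,a_j\mathbf 1_{\{\phi_j\in U\}}\big)\Big\|=\tilde O(\sqrt n).\tag{E.4}$$

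Suppose that an admissible stable path reaches $\psi$. By (a), its endpoint has active set $S$ and the correct signs. From now on, evaluate all quantities at its last mobile time. There
$$\epsilon^2\gamma=40\theta_0,\qquad0<\epsilon=O(\sqrt{m/n}).$$
By Lemma 3.2, $\xi_j\le8/\epsilon$ off $S$. On $S$, we have $\xi_j\ge8/\epsilon$ and the signs are correct.

Put $z=\nu/\Lambda$, $v=A^\top z$ and $y=x/T_+$. Then $\|v\|_\infty\le1$ and $y_j=(\theta_0/\gamma)\xi_jv_j$. In particular, $|y_j|\le\epsilon/5$ off $S$. The definition of $\nu$ becomes
$$z/\gamma+A_{S^c}y_{S^c}=b/T_+-A_Sy_S.\tag{E.5}$$

**Step 1: the component of $z$ in the range of $A_S$.** We have $\|z\|\le\sqrt{n/L}$. By admissibility and the lower bound on $\|w\|$, the ratio $\|b\|/T_+$ is polynomially bounded. So (E.1) and (E.5) give $\|y_S\|\le n^C$.

On $S$, Lemma 3.1(a) gives $|y_j|\ge(\epsilon/40)(\xi_j/\xi_*)^{1/2}$. Using that lemma again,
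$$1-|v_j|\le\frac\epsilon2\log\frac{\xi_j}{\xi_*}\le\epsilon\log\frac{40n^C}\epsilon=\tilde O(\sqrt{m/n}).$$
Thus $\|v_S-\operatorname{sign}(x_S^\dagger)\|=\tilde O(m/\sqrt n)=o(1)$, because $\beta<1/2$. The projection of $z$ onto the range of $A_S$ is therefore $z_0+o(1)$.

**Step 2: the orthogonal component.** Take $R=\log n<\xi_*$, and let $J=\{j\notin S:\xi_j>R\}$. By Lemma 3.1(a), $|v_j|>1-1/R$ on $J$.

Let $\bar\Phi$ be the standard Gaussian tail, and put $t=\sqrt{2m}/\|z\|$. No index has $v_j>1$, so (E.3) gives $\bar\Phi(t)=\tilde O(m/n)$. The same bound holds at $t'=\min(t,\sqrt{2\log n})$. Since $|(\log\bar\Phi)'(h)|\le h+1$ for $h\ge0$,
$$\bar\Phi\big((1-1/R)t\big)\le\bar\Phi\big((1-1/R)t'\big)\le C\bar\Phi(t')=\tilde O(m/n).\tag{E.6}$$
Another use of (E.3) gives $|J|=\tilde O(m)$.

Define an odd function $f$ by $f(u(\xi))=\xi u(\xi)$ for $1\le\xi\le R$, and let it be constant beyond $u(R)$. It is Lipschitz, nondecreasing and bounded by $R$. Also $f'\ge1$ on $(-u(R),u(R))$.

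For $j\notin S\cup J$, we have $y_j=(\theta_0/\gamma)f(v_j)$. On $J$, the two sides differ by at most $\epsilon/5$. By (E.1),
$$A_{S^c}y_{S^c}=\frac{\theta_0}\gamma\sum_{j\notin S}f(v_j)a_j+\tilde O(m/\sqrt n).$$
Write $f(v)=\int_0^\infty(\mathbf 1_{\{v>h\}}-\mathbf 1_{\{v<-h\}})\,df(h)$. Then (E.4) and Gaussian integration by parts give
$$\sum_{j\notin S}f(v_j)a_j=\frac{n-s}{2m}\,\mathbb E f'(\langle a,z\rangle)\,z+\tilde O(\sqrt n).$$
Here $a$ is an independent column, with $f$ and $z$ held fixed. Their dependence on $A$ is harmless because (E.4) is uniform.

By (E.6), $\mathbb Ef'\ge1-o(1)$, so the coefficient of $z$ is at least $L$. Since $\theta_0/\gamma\le1/L$, the left side of (E.5) equals $\omega z+o(1)$ with
$$\omega\ge(1+\theta_0L)/\gamma=1.$$
The right side lies in the span of $w$ and the columns of $A_S$. So $z$ is within $o(1)$ of that span.

**Step 3: the contradiction.** The two steps show that $z=z_0+\zeta w^\perp+o(1)$ for some real $\zeta$. Whatever the sign of $\zeta$, (E.2) gives $\max(v_i,v_{i'})\ge1+\delta-o(1)$. This contradicts $\|v\|_\infty\le1$. ∎
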